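\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{Gaussian Homotopies for Convex Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iteration bound of an interior point method is the square root of a barrier parameter. For a convex set in $\R^n$ given by a single polynomial inequality, this parameter can be of order $n$ for every self-concordant barrier. Klingler and Netzer proposed to deform the feasible set instead. They left open whether such homotopies can handle several constraints, and how their complexity compares with that of interior point methods.

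We answer both questions for polynomial constraints. We give a deterministic homotopy method that optimizes a linear function subject to $m$ arbitrary convex polynomial constraints of degree $d$ in $\Ot(n^{1/3}m^{1/6}+m^{1/2})$ Newton steps. The hidden factor is polynomial in $d$ and in the logarithms of the problem parameters and of the inverse accuracy. For quartic constraints the bound is $\Ot(n^{1/5}m^{3/10}+m^{1/2})$. For bounded or logarithmic degree and $m\leqslant n^{1-\Omega(1)}$, this is polynomially better than any bound that the theory of self-concordant barriers can give for this class.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Convex programs with polynomial constraints are the natural next class after linear and convex quadratic programs. They include regression in $\ell_d$-norms and Schatten norms of even order, and the subproblems of higher-order Newton methods \cite{Ne21,ACZ24}. Two general methods solve them to high accuracy in dimension $n$. Cutting plane methods take $\Ot(n)$ iterations \cite{LSW15}. Interior point methods take $\Ot(\sqrt{\nu})$ iterations, given a self-concordant barrier with parameter $\nu$ whose derivatives can be computed \cite{NN94}. A barrier with $\nu=O(n)$ always exists, and one polynomial constraint can already force $\nu=\Omega(n)$. So this theory stops at $\sqrt n$.

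Klingler and Netzer \cite{KN24} suggested following the optimal point while an easy feasible set is deformed into the given one. They treated programs with one convexity constraint, as well as hyperbolic programs, where the intermediate sets come from a smoothing operator. Among their open questions are the extension to several constraints, a runtime analysis in comparison with interior point methods, and the search for more efficient homotopies.

Here we construct a homotopy for any number of polynomial constraints and prove that it goes below $\sqrt n$. It rests on the following idea:
\begin{quote}
\emph{Average each constraint over a Gaussian, and shrink the covariance in the directions indicated by the Lagrange multipliers.}
\end{quote}
A wide Gaussian makes the Hessians vary slowly, so that Newton's method can take long steps. A narrow Gaussian keeps the feasible set close to the original one. We show that for polynomials, a covariance that serves both purposes is found in a number of updates that depends only polylogarithmically on $n$ and $m$.

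\paragraph{Related work}
Nesterov \cite{Ne21} pointed out the lack of methods for minimizing a general convex polynomial. Slot, Steurer and Wiedmer \cite{SSW25} proved a bound on the size of minimizers, which makes the ellipsoid method run in polynomial time. For convex quartics there are second-order methods whose linear rate depends on a condition number of the quartic part \cite{Ne22}. Efficient barriers with parameter $\Ot(n)$ are known for polytopes \cite{LS14} and spectrahedra \cite{SZ26}.

Iteration bounds below the square root are known for special polynomials. Bubeck, Cohen, Lee and Li \cite{BCLL18} obtained one for $\ell_d$-regression, using a homotopy of the objective function. The exponent was improved to $\frac{d-2}{3d-2}$, first in the number of rows \cite{AKPS19} and then in the number of variables \cite{JLS22}. Related results cover quartics with leading part $\|Ax\|_4^4$ \cite{Bu18} and block norms \cite{MP26}. These methods use an explicit decomposition into powers of linear or quadratic forms, which a general convex polynomial does not have.

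Several of our tools come from earlier work. The corrector in Section~\ref{ssec:corrector} is a variant of Monteiro--Svaiter acceleration with a ball oracle \cite{MS13,CJ20,CH22}, written as a contracting proximal method \cite{DN20}. Gaussian smoothing was combined with this acceleration in \cite{BJ19}, and the stability of smoothed Hessians was exploited in \cite{JST24}. These two papers obtain $\Ot(n^{1/3}\varepsilon^{-2/3})$ parallel rounds for $1$-Lipschitz functions on the unit ball, which is a low-accuracy bound. Section~\ref{ssec:centers} is close in spirit to proximal path following \cite{TKC14}. Our covariance is an approximate analogue of Lewis' position \cite{Le78}, and the averaging in Section~\ref{ssec:main} was suggested by the John ellipsoid algorithm of \cite{CCLY19}. Inequalities for convex polynomials that depend only on the degree appear in \cite{ACZ24}.

\paragraph{Main contributions}
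The main result is Theorem~\ref{thm:main}. It solves every program with $m$ convex polynomial constraints in
\[
\Ot\big(n^{1/3}m^{1/6}+m^{1/2}\big)
\]
Newton steps. It needs no strict convexity, no nondegeneracy of the optimum and no algebraic certificate of convexity. We know of no earlier high-accuracy bound below $\sqrt n$ for this class, even for $m=1$. The new ingredients are:
\begin{enumerate}[label=(\roman*)]
\item a covariance update that converges at a dimension-free rate for every convex polynomial (Lemma~\ref{lem:update});
\item a way to share one covariance among $m$ constraints, so that each of the $\Ot(\sqrt m)$ steps along a path costs only $\Ot((1+n/m)^{1/3})$ Newton steps (Proposition~\ref{prop:phase}).
\end{enumerate}
For a single quartic we obtain the exponent $1/5$, previously known in the structured cases above. For $\ell_d$-regression with fixed $d>4$, the exponent $\frac{d-2}{3d-2}$ remains smaller than ours, and it tends to $1/3$ as $d$ grows.

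\paragraph{Overview}
Section~\ref{sec:smoothing} states the problem and studies Gaussian smoothing. Section~\ref{sec:homotopy} builds the method and proves the main theorem. Section~\ref{sec:examples} gives examples, adds semidefinite and hyperbolic constraints, and makes the comparison with barriers precise. Section~\ref{sec:outlook} lists open questions. Appendix~\ref{app:ball} solves an auxiliary problem on a ball.

\section{Smoothing of Convex Polynomials}\label{sec:smoothing}

This section has three parts:
\begin{itemize}
\item Section~\ref{ssec:problem} fixes the problem and the cost model.
\item Section~\ref{ssec:operator} describes the effect of smoothing on Hessians and feasible sets.
\item Section~\ref{ssec:covariance} gives the rule for updating the covariance.
\end{itemize}

\subsection{Problem Statement and Cost Model}\label{ssec:problem}

Let $p_1,\ldots,p_m\colon\R^n\to\R$ be concave polynomials of degree at most $d$, where $d\geqslant2$. We consider
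\begin{equation}\label{eq:problem}
\max_{x\in C}\ c^{\top}x,\qquad C\coloneqq\{x\in\R^n\mid p_1(x)\geqslant0,\ldots,p_m(x)\geqslant0\},
\end{equation}
with $\|c\|\leqslant1$. As in \cite{KN24}, the set $C$ is compact and the origin is strictly feasible. We normalize $p_j(0)=1$. We are given $R\geqslant1$ that bounds the norms of the points of $C$ and the absolute values of the coefficients of the $p_j$. The accuracy is $\varepsilon\in(0,1)$. The notation $\Ot$ hides a universal polynomial in $d$ and $\log(2nmR/\varepsilon)$. We write $\|u\|_P^2=u^{\top}Pu$.

\begin{definition}[Gaussian smoothing]
For a polynomial $f$ and a matrix $\Sigma\succcurlyeq0$, the \emph{$\Sigma$-smoothing} of $f$ is
\[
\G_\Sigma f(x)\coloneqq\E f(x+g)=\sum_{i\geqslant0}\frac{1}{2^i\,i!}\Big(\sum_{a,b}\Sigma_{ab}\partial_a\partial_b\Big)^{i}f(x),\qquad g\sim N(0,\Sigma).
\]
\end{definition}

\begin{definition}[Newton step]
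A \emph{Newton step} consists of a bounded number of the following operations: smoothing $p_1,\ldots,p_m$ with a given covariance; evaluating the results and their gradients and Hessians at a point; forming weighted sums and matrix products of these data; inverting an $n\times n$ matrix; entrywise arithmetic and comparisons.
\end{definition}

Arithmetic is exact. For fixed $d\geqslant4$, a Newton step takes $O(mn^d)$ arithmetic operations, which is linear in the size of the dense input. For arbitrary $d$ its cost is polynomial in that size, and its parallel depth is polynomial in $d$ and $\log(2nm)$, using \cite{Cs76} for the inversion. In particular, a step involves no sampling and no optimization oracle.

We will often use Markov's inequality \cite{BE95}. If $\varphi$ is a univariate polynomial of degree at most $d$, $J$ is a compact interval and $\osc_J\varphi=\max_J\varphi-\min_J\varphi$, then
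\begin{equation}\label{eq:markov}
\max_J|\varphi'|\leqslant\frac{d^2}{|J|}\osc_J\varphi,
\qquad\text{and hence}\qquad
\max_J|\varphi''|\leqslant\frac{2d^4}{|J|^2}\osc_J\varphi .
\end{equation}

\subsection{Properties of the Smoothing Operator}\label{ssec:operator}

Smoothing preserves convexity. If $\deg f\leqslant d$, then $\G_\Sigma f(x)$ is a polynomial of degree at most $d/2$ in $\Sigma$, and
\begin{equation}\label{eq:heat}
\frac{\mathrm d}{\mathrm dt}\G_{\Sigma+tS}f(x)=\tfrac12\tr\big(S\,\nabla^2\G_{\Sigma+tS}f(x)\big).
\end{equation}
So for convex $f$ the value $\G_\Sigma f(x)$ is nondecreasing in $\Sigma$.

\begin{lemma}\label{lem:stable}
Let $f$ be a convex polynomial of degree at most $d$, let $\Sigma\succ0$ and $F=\G_\Sigma f$. For all $y,u\in\R^n$:
\begin{enumerate}[label=(\roman*)]
\item $\nabla^2F(y+u)\preccurlyeq\exp\big(2\sqrt d\,\|u\|_{\Sigma^{-1}}\big)\nabla^2F(y)$.
\item If $d\leqslant4$, then $\nabla^2F(y+u)\preccurlyeq2\nabla^2F(y)+2\|u\|_{\Sigma^{-1}}^2\nabla^2F(0)$.
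\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $v$ and put $\varphi=v^{\top}(\nabla^2f)v\geqslant0$. By Gr\"onwall's inequality it suffices to show $\partial_u\G_\Sigma\varphi\leqslant2\sqrt d\,\G_\Sigma\varphi$ when $\|u\|_{\Sigma^{-1}}=1$. The variable $Z=u^{\top}\Sigma^{-1}g$ is standard normal and independent of $g-Zu$. The polynomial $\psi(t)=\E\varphi(y+g-Zu+tu)$ is nonnegative and has degree at most $d-2$. We have
\[
\G_\Sigma\varphi(y)=\E\psi(Z),\qquad\partial_u\G_\Sigma\varphi(y)=\E\psi'(Z)=\E[Z\psi(Z)].
\]
Gauss--Hermite quadrature with $d$ nodes computes both $\E\psi(Z)$ and $\E[Z\psi(Z)]$ exactly, and its weights are positive. Its nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\ldots,\sqrt{d-1}$. They are therefore at most $2\sqrt d$, which proves the claim.

(ii) The Hessian at $u$ of the quartic part of $f$ equals $\mathcal T(uu^{\top})$ for a linear map $\mathcal T$ on symmetric matrices. This Hessian is the limit of $s^{-2}\nabla^2f(su)$ as $s\to\infty$, so $\mathcal T$ preserves the semidefinite order. Since $F$ and $f$ have the same quartic part,
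\[
\nabla^2F(y+u)\preccurlyeq\nabla^2F(y+u)+\nabla^2F(y-u)=2\nabla^2F(y)+2\mathcal T(uu^{\top}).
\]
Now use $uu^{\top}\preccurlyeq\|u\|^2_{\Sigma^{-1}}\Sigma$ and $\mathcal T(\Sigma)\preccurlyeq\nabla^2f(0)+\mathcal T(\Sigma)=\nabla^2F(0)$.
\end{proof}

Smoothing lowers a concave function and may leave no feasible point. We therefore add a constant. The resulting feasible set contains a half-size copy of the original one, whatever the covariance is.

\begin{lemma}\label{lem:sandwich}
Let $p$ be a concave polynomial, $x_0\in\R^n$ and $0<\theta\leqslant\frac12$. Put
\[
b\coloneqq p(x_0)-\G_\Sigma p(x_0)\geqslant0,\qquad q\coloneqq\G_{\theta^2\Sigma}\,p+\theta b .
\]
Then for all $x\in\R^n$,
\[
q(x)\leqslant p(x)+\theta b\qquad\text{and}\qquad q\Big(\frac{x+x_0}2\Big)\geqslant\frac{p(x)+p(x_0)}2 .
\]
\end{lemma}
\begin{proof}
The first claim is Jensen's inequality. For the second, apply concavity to
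$\frac{x+x_0}2+\theta g=\frac12x+\theta(x_0+g)+(\frac12-\theta)x_0$ and take expectations.
\end{proof}

We call $b$ the \emph{bias} of $p$.

\subsection{Updating the Covariance}\label{ssec:covariance}

We work with the inverse covariance $P$. Increasing $P$ reduces the bias, but it also lengthens the distances, measured in $\|\cdot\|_P$, that Newton's method has to cover. The next lemma reduces the bias by a factor that does not depend on $n$, while squared distances grow only by a multiple of $n$.

\begin{lemma}\label{lem:update}
Let $f$ be a convex polynomial of degree at most $d$ with $f\geqslant f(0)=0$, and write $\Phi(P)=\G_{P^{-1}}f(0)$. For $P\succ0$ with $\Phi(P)>0$ define
\begin{equation}\label{eq:update}
H\coloneqq\nabla^2\G_{P^{-1}}f(0),\qquad s\coloneqq\tr(P^{-1}H),\qquad P_+\coloneqq P+\frac{2n}{s}H .
\end{equation}
Then the following holds:
\begin{enumerate}[label=(\roman*)]
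\item $\Phi(P_+)\leqslant(1-d^{-2})\,\Phi(P)$.
\item $\displaystyle\|u\|_{P_+}^2\leqslant\|u\|_P^2+4nd^8\Big(4+\frac{f(u)}{d^2\Phi(P)}\Big)$ for every $u\in\R^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g\sim N(0,P^{-1})$. Gaussian integration by parts and convexity give
\[
s=\E[g^{\top}\nabla f(g)]\geqslant\E f(g)=\Phi(P)>0.
\]

(i) From $H\preccurlyeq\frac{s}{2n}P_+$ we get $\tr(P_+^{-1}H)\leqslant s/2$. Let $\varphi(t)$ be the value at $0$ of the smoothing of $f$ with covariance $(1-t)P^{-1}+tP_+^{-1}$. This is a polynomial of degree at most $d/2$. By \eqref{eq:heat} it is nonincreasing on $[0,1]$, and
\[
\varphi'(0)=-\tfrac12\tr\big((P^{-1}-P_+^{-1})H\big)\leqslant-s/4 .
\]
Markov's inequality gives $\varphi(0)-\varphi(1)\geqslant4d^{-2}|\varphi'(0)|\geqslant d^{-2}\Phi(P)$.

(ii) For any $v$, the polynomial $\chi(r)=f(rv)$ is nondecreasing for $r\geqslant0$. Applying \eqref{eq:markov} on $[0,r]$ gives $\chi'(r)\leqslant d^2\chi(r)/r$. Hence $f(rv)\leqslant r^{d^2}f(v)$ for $r\geqslant1$. Put $\psi(t)=\E f(g+tu)$. For $0\leqslant t\leqslant d^{-2}$ we have $(1-t)^{-d^2}\leqslant4$, and therefore
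\[
0\leqslant\psi(t)\leqslant(1-t)\,\E f\Big(\frac g{1-t}\Big)+tf(u)\leqslant4\Phi(P)+d^{-2}f(u).
\]
By \eqref{eq:markov}, $u^{\top}Hu=\psi''(0)\leqslant2d^8\big(4\Phi(P)+d^{-2}f(u)\big)$. Multiply by $2n/s\leqslant2n/\Phi(P)$.
\end{proof}

\section{Following the Homotopy}\label{sec:homotopy}

The method has three nested loops, which we present from the inside out:
\begin{itemize}
\item Section~\ref{ssec:corrector} minimizes one smoothed convex polynomial.
\item Section~\ref{ssec:centers} uses this as a corrector on a path that ends at a center of a smoothed feasible set.
\item Section~\ref{ssec:main} deforms the smoothed feasible sets and recovers a solution of \eqref{eq:problem}.
\end{itemize}
Throughout, we put $\vartheta=1/5$ if $d\leqslant4$ and $\vartheta=1/3$ otherwise.

\subsection{The Corrector}\label{ssec:corrector}

\begin{proposition}\label{prop:corrector}
Let $\Sigma\succ0$, and let $F$ be the $\Sigma$-smoothing of a convex polynomial of degree at most $d$. Suppose that $F$, $\nabla F$ and $\nabla^2F$ can be evaluated in one Newton step, and that for a given $\kappa\geqslant1$
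\[
\Sigma^{-1}\preccurlyeq\kappa\nabla^2F(0),\qquad F(0)-\min F\leqslant1 .
\]
Then for $\eta\in(0,1)$, a point $x$ with $F(x)\leqslant\min F+\eta$ can be computed in $\kappa^{\vartheta}\operatorname{poly}(d,\log2\kappa,1/\eta)$ Newton steps.
\end{proposition}
\begin{proof}
We use the inner product defined by $\nabla^2F(0)$, so that $\nabla^2F(0)=I$ and $\Sigma^{-1}\preccurlyeq\kappa I$. Adding a constant to $F$ will not affect the algorithm, so assume $\min F=F(x^*)=0$. Applying \eqref{eq:markov} to $t\mapsto F(tx^*)$ on $[0,1]$ gives $\|x^*\|^2\leqslant2d^4$.

Choose $\alpha\in[\frac12\kappa^{-\vartheta},\kappa^{-\vartheta}]$ and put
\[
\rho^2=\frac{\alpha}{4d},\qquad\Delta=\frac{\alpha\eta}{8d},\qquad\zeta=\frac{\Delta}{8d^2}.
\]
Start with $x=v=0$ and repeat the following $\lceil4d^4/\Delta\rceil+1$ times. Let $\psi(w)=F((1-\alpha)x+\alpha w)$, and let $\bar w$ be the solution of
\begin{equation}\label{eq:ball}
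\min_{\|w-v\|\leqslant\rho}\ \phi(w)\coloneqq\psi(w)+\tfrac12\|w-v\|^2 .
\end{equation}
Compute $v_+$ with $\|v_+-\bar w\|\leqslant\zeta$ and $\psi(v_+)\leqslant\psi(\bar w)+\zeta$. Let $x_+$ be whichever of $x$ and $(1-\alpha)x+\alpha v_+$ has the smaller value of $F$. Continue with $(x_+,v_+)$.

\emph{Convergence.} Consider the potential $V=(1-\alpha)F(x)+\frac12\|v-x^*\|^2\geqslant0$. Initially $V\leqslant2d^4$. By the Lagrange conditions there is $\gamma\in(0,1]$ such that $\bar w$ minimizes $\gamma\psi+\frac12\|\cdot-v\|^2$ on $\R^n$, and $\gamma=1$ unless $\|\bar w-v\|=\rho$. Strong convexity and $\psi(x^*)\leqslant(1-\alpha)F(x)$ give
\[
\gamma\psi(\bar w)+\tfrac12\|\bar w-v\|^2+\tfrac12\|\bar w-x^*\|^2\leqslant\gamma(1-\alpha)F(x)+\tfrac12\|v-x^*\|^2 .
\]
Let $\bar F=\min\{F(x),\psi(\bar w)\}$. Adding $(1-\gamma)(1-\alpha)F(x)$ to both sides, we obtain
\[
\bar V\coloneqq(1-\alpha)\bar F+\tfrac12\|\bar w-x^*\|^2
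\leqslant V-\gamma\alpha\bar F-\tfrac12\|\bar w-v\|^2
\leqslant V-\min\{\alpha\bar F,\tfrac12\rho^2\}.
\]
As long as $V\leqslant\frac92d^4$, we have $\|\bar w-x^*\|\leqslant3d^2$, and the new potential satisfies
\[
V_+\leqslant\bar V+\zeta+3d^2\zeta+\tfrac12\zeta^2\leqslant\bar V+\Delta/2 .
\]
By induction, $V\leqslant4d^4+\Delta\leqslant\frac92d^4$ during the whole run. If $F(x_+)>\eta$, then $\bar F\geqslant\eta/2$, so $\bar V\leqslant V-\Delta$ and $V_+\leqslant V-\Delta/2$. This cannot happen in every iteration, because $V$ would become negative. Since $F(x)$ never increases, the final point has $F(x)\leqslant\eta$.

\emph{Cost of an iteration.} For $\|w-v\|\leqslant\rho$, the vector $u=\alpha(w-v)$ satisfies $\|u\|^2_{\Sigma^{-1}}\leqslant\kappa\alpha^3/(4d)$. If $\vartheta=1/3$, this gives $2\sqrt d\|u\|_{\Sigma^{-1}}\leqslant1$. If $\vartheta=1/5$, it gives $2\alpha^2\|u\|^2_{\Sigma^{-1}}\leqslant1$. We have $\nabla^2\phi=\alpha^2\nabla^2F+I$, so the corresponding part of Lemma~\ref{lem:stable}, applied in both directions, yields
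\begin{equation}\label{eq:conditioned}
\tfrac13\nabla^2\phi(v)\preccurlyeq\nabla^2\phi(w)\preccurlyeq3\nabla^2\phi(v)\qquad\text{for }\|w-v\|\leqslant\rho .
\end{equation}
Hence $v_+$ can be computed in $\operatorname{poly}(d,\log(2\kappa/\eta))$ Newton steps, as shown in Appendix~\ref{app:ball}. The number of iterations is $O(d^5\kappa^{\vartheta}/\eta)$.
\end{proof}

\subsection{The Path of Centers}\label{ssec:centers}

Let $\Sigma\succ0$, and let $q_0,\ldots,q_m$ be $\Sigma$-smoothings of concave polynomials of degree at most $d$, all positive at a point $x_0$. Let $\omega_0,\ldots,\omega_m\geqslant1$ be weights with sum $W$, and let $Q\succ0$. On the set where all $q_j$ are positive, define
\[
B(x)\coloneqq-\sum_{j=0}^m\omega_j\log q_j(x),\qquad\Psi_\tau(x)\coloneqq B(x)+\frac\tau2\|x-x_0\|_Q^2 .
\]
For large $\tau$ the minimizer of $\Psi_\tau$ is close to $x_0$. We follow it down to $\tau=1$. The function $B$ need not be self-concordant, so we use a local model that expands the logarithms to second order and keeps the polynomials exact.

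\begin{proposition}\label{prop:center}
Suppose $\Sigma^{-1}\preccurlyeq\kappa Q$ with $\kappa\geqslant1$, and let $\tilde x$ be the minimizer of $\Psi_1$. A point $x$ with $q_j(x)\geqslant\frac12q_j(\tilde x)$ for all $j$ can be computed in
\[
\sqrt W\,\kappa^{\vartheta}\operatorname{poly}(d,\log2\kappa)\,\log\big(2+\|\nabla B(x_0)\|_{Q^{-1}}\big)
\]
Newton steps.
\end{proposition}
\begin{proof}
Put $\sigma=(2000d^2)^{-2}$ and $\beta=\sigma/(12d^2)$. Call $x$ \emph{$\tau$-central} if $\Psi_\tau(x)\leqslant\min\Psi_\tau+\beta$. By strong convexity, $x_0$ is $\tau_0$-central for $\tau_0=1+\|\nabla B(x_0)\|^2_{Q^{-1}}/\beta$.

\emph{The model.} Let $x$ be $\tau$-central with $\tau\geqslant1$. Write
\[
\frac{q_j(x+u)}{q_j(x)}=1-a_j(u)-e_j(u),\qquad a_j(u)\coloneqq-\frac{\nabla q_j(x)^{\top}u}{q_j(x)} .
\]
Each $e_j$ is convex and nonnegative, and vanishes at $0$. Define
\[
M(u)\coloneqq\sum_j\omega_j\big(e_j(u)+\tfrac12a_j(u)^2\big)+\frac\tau2\|u\|_Q^2,\qquad F(u)\coloneqq\nabla\Psi_\tau(x)^{\top}u+M(u).
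\]
The set $U=\{u\mid M(u)\leqslant\sigma\}$ is a compact convex neighborhood of $0$. On $U$ we have $|a_j|\leqslant\sqrt{2\sigma}$ and $e_j\leqslant\sigma$. So $z_j=a_j+e_j$ satisfies $|z_j|\leqslant2\sqrt\sigma\leqslant\frac12$, and
\[
\big|-\log(1-z_j)-z_j-\tfrac12a_j^2\big|\leqslant|z_j|^3+e_j\big|a_j+\tfrac12e_j\big|\leqslant10\sqrt\sigma\,\big(e_j+\tfrac12a_j^2\big).
\]
Summing over $j$, and using Cauchy--Schwarz for the second estimate, we get for $u\in U$
\begin{align}
|\Psi_\tau(x+u)-\Psi_\tau(x)-F(u)|&\leqslant10\sigma^{3/2}\leqslant\beta/16,\label{eq:model}\\
|B(x+u)-B(x)|&\leqslant2\big(\sqrt{2W\sigma}+\sigma\big)\leqslant\sqrt W.\label{eq:Bchange}
\end{align}

\emph{Localization.} Centrality and \eqref{eq:model} imply $F\geqslant-2\beta$ on $U$. Let $u\in\partial U$ and $\varphi(t)=F(tu)$. By \eqref{eq:markov},
\[
\sigma=M(u)=\varphi(1)-\varphi(0)-\varphi'(0)\leqslant2d^2\osc_{[0,1]}\varphi .
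\]
Thus $\osc_{[0,1]}\varphi\geqslant6\beta$, and $\max_{[0,1]}\varphi\geqslant4\beta$. Since $\varphi$ is convex and $\varphi(0)=0$, the maximum is attained at $1$. We have shown that
\begin{equation}\label{eq:boundary}
F\geqslant4\beta\quad\text{on }\partial U .
\end{equation}
By convexity, $\{F<4\beta\}\subseteq U$. In particular, $\min F\geqslant-2\beta$.

\emph{One step along the path.} The model $F$ is a nonnegative combination of the polynomials $-q_j(x+\cdot)$ plus a convex quadratic. Smoothing changes a quadratic only by a constant, so $F$ is the $\Sigma$-smoothing of a convex polynomial. Moreover, $\nabla^2F(0)\succcurlyeq Q$. Proposition~\ref{prop:corrector} therefore provides $\hat u$ with $F(\hat u)\leqslant\min F+\beta/2$, and this point lies in $U$.

Let $\tau_+=\tau/(1+\gamma)$ with $0\leqslant\gamma\leqslant\beta/(16\sqrt W)$. Then $(1+\gamma)\Psi_{\tau_+}=\Psi_\tau+\gamma B$. By \eqref{eq:model} and \eqref{eq:Bchange}, the convex function
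\[
F_+(u)\coloneqq(1+\gamma)\big(\Psi_{\tau_+}(x+u)-\Psi_{\tau_+}(x)\big)
\]
differs from $F$ by at most $\beta/8$ on $U$. It vanishes at $0$ and is positive on $\partial U$ by \eqref{eq:boundary}, so its minimizer lies in $U$. Hence $F_+(\hat u)\leqslant\min F_++\frac34\beta$, and $x+\hat u$ is $\tau_+$-central.

After $O(\beta^{-1}\sqrt W\log2\tau_0)$ such steps we reach a $1$-central point $x$. The last argument with $\gamma=0$ shows $\tilde x-x\in U$. Therefore $q_j(\tilde x)\leqslant\frac32q_j(x)$ for all $j$.
\end{proof}

\subsection{A Homotopy for Several Constraints}\label{ssec:main}

The covariance should make the biases small when they are weighted with the Lagrange multipliers. These multipliers in turn depend on the covariance. We resolve this by letting both the multipliers and the inverse covariance increase monotonically. The individual centers may be infeasible for \eqref{eq:problem}, but a weighted average of them will be feasible.

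Put $\delta=\varepsilon/(64R)$. For $\|x\|\leqslant R$ and $0\preccurlyeq\Sigma\preccurlyeq R^2I$, the numbers $|\G_\Sigma p_j(x)|$ and $\|\nabla\G_\Sigma p_j(x)\|$ are at most $(2ndR)^{O(d)}$. We can thus fix an integer $\ell\geqslant16$ with $\ell=O(d\log(2nmdR/\varepsilon))$ such that these numbers are at most $2^\ell/(2m)$ and $\delta/(16m)\geqslant2^{-\ell}$. Set
\[
k=3\ell,\qquad T=k^2,\qquad\theta=\frac1{4k},\qquad\Lambda=17T,\qquad\Gamma=500\,k^5d^{10}n .
\]
Then $\Lambda\leqslant2^\ell$ and $\Gamma=\Ot(n)$.

\begin{definition}[A phase of the homotopy]\label{def:phase}
The input is a point $x_0$ with $p_j(x_0)\geqslant\delta$ for $j=1,\ldots,m$. Put $p_0(x)=c^{\top}(x-x_0)+\delta$. Initialize $P=R^{-2}I$ and $\lambda_1=\cdots=\lambda_m=2^{-\ell}$. At any time, $b_j=p_j(x_0)-\G_{P^{-1}}p_j(x_0)$ denotes the current bias. For $t=1,\ldots,T$ perform the following round.
\begin{enumerate}[label=(\arabic*)]
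\item While $\sum_{j=1}^m\lambda_jb_j>1$, update $P$ by \eqref{eq:update} for the polynomial
\[
f(u)=\sum_{j=1}^m\lambda_j\big(p_j(x_0)+\nabla p_j(x_0)^{\top}u-p_j(x_0+u)\big).
\]
\item Let $x_t$ be the point given by Proposition~\ref{prop:center} for
\[
\Sigma=\theta^2P^{-1},\qquad q_j=\G_\Sigma p_j+\theta b_j,\qquad Q=\frac m\Gamma P,\qquad\kappa=1+\frac{\Gamma}{m\theta^2},
\]
with weights $\omega_0=m$ and $\omega_j=1+m\lambda_jb_j$ for $j\geqslant1$.
\item Put $\mu_j=\omega_j/(m\,q_j(x_t))$ for $j\geqslant0$. Replace $\lambda_j$ by $\lambda_j+\mu_j$ for $j\geqslant1$.
\end{enumerate}
The output is $\bar x=\sum_{t=1}^T\pi_tx_t\big/\sum_{t=1}^T\pi_t$, where $\pi_t=(1+1/k)^t$.
\end{definition}

Step (2) is legitimate, since $\Sigma^{-1}\preccurlyeq\kappa Q$ and $q_j(x_0)\geqslant p_j(x_0)\geqslant\delta$ by Lemma~\ref{lem:sandwich}. Note that $q_0=p_0$ and $W\leqslant3m$. As $P$ only increases, each $b_j$ only decreases, and $0\leqslant b_j\leqslant2^\ell$.

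We first show that the multipliers and the metric stay bounded on the set
\[
K\coloneqq\{x\in C\mid p_0(x)\geqslant0\},
\]
which contains $x_0$ and all optimal points.

\begin{lemma}\label{lem:invariants}
In each round, step (1) ends after at most $kd^2$ updates. Throughout the phase, every $x\in K$ satisfies
\[
\text{\rm(a)}\ \ \sum_{j=1}^m\lambda_jp_j(x)\leqslant\Lambda,\qquad
\text{\rm(b)}\ \ \|x-x_0\|_P^2\leqslant\Gamma,\qquad
\text{\rm(c)}\ \ \sum_{j=0}^m\mu_jp_j(x)\leqslant16 .
\]
\end{lemma}
\begin{proof}
We use induction over the rounds. The sum in (a) starts at no more than $1$. By (c) it grows by at most $16$ in each completed round, which gives (a).

In step (1), the polynomial $f$ is convex with $f\geqslant f(0)=0$, and $\Phi(P)=\sum_j\lambda_jb_j$. Taking $x=x_0$ in (a) gives
\begin{equation}\label{eq:lambda}
\sum_{j=1}^m\lambda_j\leqslant\Lambda/\delta\leqslant2^{2\ell}.
\end{equation}
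So $\Phi(P)\leqslant2^{3\ell}=2^k$, and Lemma~\ref{lem:update}(i) bounds the number of updates by $kd^2$.

Let $x\in K$ and $u=x-x_0$. By (a), the polynomial $\varphi(r)=\sum_j\lambda_jp_j(x_0+ru)$ maps $[0,1]$ into $[0,\Lambda]$. Markov's inequality gives
\[
f(u)=\varphi(0)+\varphi'(0)-\varphi(1)\leqslant2d^2\Lambda .
\]
Updates occur only when $\Phi(P)>1$. By Lemma~\ref{lem:update}(ii), each of them increases $\|u\|_P^2$ by at most $24nd^8\Lambda$. Initially $\|u\|_P^2\leqslant4$. Hence $\|u\|_P^2\leqslant4+Tkd^2\cdot24nd^8\Lambda\leqslant\Gamma$, which is (b).

For (c), let $\tilde x$ be the exact minimizer in step (2). It satisfies
\[
\sum_{j=0}^m\omega_j\frac{\nabla q_j(\tilde x)}{q_j(\tilde x)}=Q(\tilde x-x_0).
\]
Put $y=(x+x_0)/2$. Concavity of the $q_j$ and (b) give
\begin{equation}\label{eq:dual}
\sum_{j=0}^m\omega_j\frac{q_j(y)}{q_j(\tilde x)}\leqslant W+(\tilde x-x_0)^{\top}Q(y-\tilde x)\leqslant W+\tfrac14\|y-x_0\|_Q^2\leqslant3m+\frac m{16}\leqslant4m .
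\end{equation}
Lemma~\ref{lem:sandwich} shows $0\leqslant p_j(x)\leqslant2q_j(y)$, and we have $q_j(x_t)\geqslant\frac12q_j(\tilde x)$. Together with \eqref{eq:dual} this proves (c).
\end{proof}

Let $\operatorname{gap}(x)=\max_{y\in C}c^{\top}y-c^{\top}x$.

\begin{proposition}\label{prop:phase}
A phase takes $\Ot\big(\sqrt m\,(1+n/m)^{\vartheta}\big)$ Newton steps. Its output satisfies $\bar x\in C$ and $\operatorname{gap}(\bar x)\leqslant\frac{15}{16}\operatorname{gap}(x_0)+\delta$.
\end{proposition}
\begin{proof}
\emph{Cost.} There are $T=\Ot(1)$ rounds, each with at most $kd^2=\Ot(1)$ updates of $P$. In step (2) we have $W\leqslant3m$ and $\kappa=\Ot(1+n/m)$. Moreover, $\|\nabla B(x_0)\|\leqslant3m2^\ell/\delta$ and $Q^{-1}\preccurlyeq\Gamma R^2I$, so $\|\nabla B(x_0)\|_{Q^{-1}}\leqslant2^{O(\ell)}$. The bound follows from Proposition~\ref{prop:center}.

\emph{Progress.} In round $t$ we have $\mu_0=1/p_0(x_t)$. Lemma~\ref{lem:invariants}(c), applied to an optimal point, gives $p_0(x_t)\geqslant\operatorname{gap}(x_0)/16$. Since $p_0$ is affine, the same holds for $\bar x$. This is the stated bound on $\operatorname{gap}(\bar x)$.

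\emph{Feasibility.} Fix $j\geqslant1$, and let $b^{(t)}$ be the value of $b_j$ in step (2) of round $t$. Call the round \emph{good} if $\mu_j\leqslant\lambda_j$ before the replacement in step (3), and \emph{bad} otherwise. A bad round more than doubles $\lambda_j$, which starts at $2^{-\ell}$. By \eqref{eq:lambda} there are fewer than $k$ bad rounds.

By definition $q_j(x_t)=(1/m+\lambda_jb^{(t)})/\mu_j>0$. Lemma~\ref{lem:invariants}(c) at $x_0$ gives $\mu_j\leqslant16/\delta$, so $1/(m\mu_j)\geqslant2^{-\ell}$. With the first inequality of Lemma~\ref{lem:sandwich} we conclude that
\[
p_j(x_t)\geqslant
\begin{cases}
2^{-\ell}+(1-\theta)\,b^{(t)}&\text{if round $t$ is good},\\
-\theta\,b^{(t)}&\text{if round $t$ is bad}.
\end{cases}
\]
Let $A$ be the maximum of $\pi_tb^{(t)}$ over the good rounds. Using $2\leqslant(1+1/k)^k\leqslant3$, we estimate $\sum_t\pi_tp_j(x_t)$ in three parts.
\begin{itemize}
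\item The bad rounds with $t\leqslant k$ contribute at least $-3k\theta2^\ell=-\frac342^\ell$.
\item For a bad round $t>k$, one of the $k$ preceding rounds, say $t'$, is good. We have $\pi_t\leqslant3\pi_{t'}$ and $b^{(t)}\leqslant b^{(t')}$. So these bad rounds contribute at least $-3k\theta A=-\frac34A$.
\item One of the last $k$ rounds is good, and its weight is at least $2^{k-1}\geqslant2^{2\ell}$. So the good rounds contribute at least $2^\ell+(1-\theta)A\geqslant2^\ell+\frac34A$.
\end{itemize}
The sum is therefore positive. Since $p_j$ is concave on $\R^n$, we get $p_j(\bar x)>0$.
\end{proof}

Repeating the phases gives the main result.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, for every instance of \eqref{eq:problem} and every $\varepsilon\in(0,1)$, computes a point $x\in C$ with $c^{\top}x\geqslant\max_{y\in C}c^{\top}y-\varepsilon$ in
\[
\big(n^{1/3}m^{1/6}+m^{1/2}\big)\cdot\operatorname{poly}\Big(d,\log\frac{2nmR}{\varepsilon}\Big)
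\]
Newton steps. For $d\leqslant4$, the first factor can be replaced by $n^{1/5}m^{3/10}+m^{1/2}$. The same bounds hold for its parallel arithmetic depth.
\end{theorem}
\begin{proof}
Start at $x_0=0$, where $\operatorname{gap}(x_0)\leqslant R$. After each phase, continue with $(1-\delta)\bar x$. This is a valid input, because concavity, $\bar x\in C$ and $p_j(0)=1$ give $p_j((1-\delta)\bar x)\geqslant\delta$. By Proposition~\ref{prop:phase}, its gap is at most $\frac{15}{16}\operatorname{gap}(x_0)+2\delta R$. After $i$ phases the gap is at most
\[
(15/16)^iR+32\delta R=(15/16)^iR+\varepsilon/2 .
\]
So $O(\log(2R/\varepsilon))$ phases suffice. Finally, $\sqrt m\,(1+n/m)^{\vartheta}\leqslant m^{1/2}+n^{\vartheta}m^{1/2-\vartheta}$, and each Newton step has depth $\Ot(1)$.
\end{proof}

\section{Examples and Comparison with Interior Point Methods}\label{sec:examples}

\subsection{Minimizing a Convex Polynomial}

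Let $f$ be a convex polynomial with $f(0)=0$ and coefficients bounded by $R$. To minimize $f$ on the ball of radius $R$, we maximize $y$ subject to
\[
1-y-f(x)\geqslant0,\qquad1+y\geqslant0,\qquad1-\|x\|^2/R^2\geqslant0 .
\]
This feasible set has radius $(2nR)^{O(d)}$, so Theorem~\ref{thm:main} applies with $m=3$ and gives $\Ot(n^{1/3})$ Newton steps. An arbitrary convex quartic is minimized with $\Ot(n^{4.2})$ arithmetic operations. It has $\Theta(n^4)$ coefficients, and a cutting plane method spends $\Ot(n^5)$ operations on its gradients.

Another instance is Schatten norm regression. Here one minimizes $\tr\big(A(x)^d\big)$, where $d$ is even and $A$ is an affine map into the symmetric matrices. The number of Newton steps is $\Ot(n^{1/3})$, and the size of the matrices enters this count only through $\log R$.

\subsection{Semidefinite and Hyperbolic Constraints}

A polynomial $h$ with $h(0)>0$ is a \emph{real zero polynomial} if its restriction to every line through $0$ has only real roots. Its \emph{rigidly convex set} $\mathcal R(h)$ is the closure of the component of $\{h>0\}$ that contains $0$. This set is convex, and $h$ has only real roots on every line through any of its interior points \cite{Ga59,HV07}. Spectrahedra arise from $h(x)=\det(I+\sum_ix_iA_i)$. Both types of constraints considered in \cite{KN24} can now be combined.

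\begin{corollary}
Let $h$ be a real zero polynomial of degree $\nu$ such that $\mathcal R(h)$ contains the ball of radius $1/R$ around $0$. Allow a Newton step to evaluate the gradient and Hessian of $\log h$. Then the bounds on the number of Newton steps in Theorem~\ref{thm:main} hold for the feasible set $C\cap\mathcal R(h)$, with $m$ replaced by $m+\nu$.
\end{corollary}
\begin{proof}
Add $2\nu$ constant constraints $p_j=1$, so that $\nu\leqslant m/2$. Replace $C$ by $C\cap\mathcal R(h)$ and add $-\log h$ to $B$. For $x$ in the interior of $\mathcal R(h)$, factor
\[
h(x+tu)=h(x)\prod_{i=1}^{\nu}\big(1-t\,a_i'(u)\big)
\]
with real numbers $a_i'(u)$. Then $x+u$ lies in $\mathcal R(h)$ if and only if all $a_i'(u)\leqslant1$, and it lies in the interior if all $a_i'(u)<1$. Furthermore,
\[
\sum_ia_i'(u)=-\nabla\log h(x)^{\top}u,\qquad\sum_ia_i'(u)^2=-u^{\top}\nabla^2\log h(x)\,u .
\]
In the proof of Proposition~\ref{prop:center}, treat the $a_i'$ as further terms $a_j$, with $e_j=0$ and $\omega_j=1$. They add a convex quadratic to the model, and all estimates remain valid with $W+\nu$ in place of $W$.

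The upper bound in \eqref{eq:dual} gains the term $\sum_ia_i'(y-\tilde x)\leqslant\nu\leqslant m/2$, with the $a_i'$ taken at $\tilde x$. So it is still at most $4m$. All $x_t$ lie in $\mathcal R(h)$, and hence so does $\bar x$. Finally, the input $x_0$ of each phase has distance at least $\delta/R$ from $\partial\mathcal R(h)$. This gives $\|\nabla\log h(x_0)\|\leqslant\nu R/\delta$, so the cost estimate is unchanged.
\end{proof}

\subsection{Barriers for a Norm Ball}

Bubeck, Cohen, Lee and Li \cite{BCLL18} proved a nearly linear lower bound on the parameter of symmetric barriers for $\ell_d$-balls with $d>2$. For logarithmic degree, a short averaging argument covers all barriers. We include it to make the comparison self-contained.

\begin{proposition}\label{prop:barrier}
Let $d\geqslant\max\{2,\log_2n\}$ be even and $C=\{x\in\R^n\mid1-\sum_ix_i^d\geqslant0\}$. Every self-concordant barrier for $C$ has parameter $\nu\geqslant n/16$.
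\end{proposition}
\begin{proof}
We use two standard properties of a barrier $B$ with parameter $\nu$ \cite{NN94}. At each interior point $x$, the ellipsoid $\{y\mid\|y-x\|_{\nabla^2B(x)}\leqslant1\}$ lies in $C$, and $\nabla B(x)^{\top}(y-x)\leqslant\nu$ for all $y\in C$.

We have $[-\frac12,\frac12]^n\subseteq C\subseteq[-1,1]^n$. The first property thus gives $\partial_i^2B\geqslant1$ everywhere. Let $x$ be uniformly distributed on $\{\pm\frac14\}^n$. Changing $x_i$ from $-\frac14$ to $\frac14$ increases $\partial_iB$ by at least $\frac12$, so $\E[x_i\partial_iB(x)]\geqslant\frac1{16}$. The second property with $y=2x$ yields $\nu\geqslant\E[\nabla B(x)^{\top}x]\geqslant n/16$.
\end{proof}

So for one constraint of degree $O(\log n)$, the interior point estimate $O(\sqrt\nu\log(1/\varepsilon))$ cannot go below order $\sqrt n$, whichever barrier is chosen. Theorem~\ref{thm:main} needs $n^{1/3}\operatorname{polylog}(nR/\varepsilon)$ Newton steps for every such constraint. This compares worst-case guarantees: a particular interior point method may well be faster on a particular instance.

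\section{Conclusion and Open Questions}\label{sec:outlook}

We have shown that a homotopy of feasible sets solves convex polynomial programs with any number of constraints. When the degree is small and there are polynomially fewer constraints than variables, its iteration bound is better than any that self-concordant barriers provide (Theorem~\ref{thm:main} and Proposition~\ref{prop:barrier}).

The analysis counts exact arithmetic operations. The hidden powers of $d$ and of the logarithms are large, and we make no claim about practical performance. The following questions remain:
\begin{itemize}
\item Can $\vartheta$ be lowered to $\frac{d-2}{3d-2}$ for every fixed even degree? We have proved this for $d=4$.
\item Does a bound below $\sqrt n$ hold for quasi-concave polynomials? Our use of Jensen's inequality requires concavity.
\item What is the complexity of the original homotopies of \cite{KN24}? They are fixed in advance, whereas our proof adapts the covariance to the instance.
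\end{itemize}

\appendix
\section{Solving the Auxiliary Problem on a Ball}\label{app:ball}

We keep the notation and the inner product from the proof of Proposition~\ref{prop:corrector}. The argument is the usual implementation of a ball oracle for a function with stable Hessian, see \cite{CJ20}.

\begin{lemma}
A point $v_+$ with $\|v_+-\bar w\|\leqslant\zeta$ and $\psi(v_+)\leqslant\psi(\bar w)+\zeta$ can be computed in $\operatorname{poly}(d,\log(2\kappa/\eta))$ Newton steps.
\end{lemma}
\begin{proof}
Let $\mathbb B$ be the ball in \eqref{eq:ball} and $H=\nabla^2\phi(v)\succcurlyeq I$.

We first bound the data. The bounds on $V$ and $x^*$ give $\|v\|=O(d^2)$ in all iterations, and $x$ is a convex combination of the points $v$ computed so far. Thus $F$ is evaluated only at points of norm $O(d^2)$. By Lemma~\ref{lem:stable}(i), $\nabla^2F\preccurlyeq3I$ on the ball of radius $1/(2\sqrt{d\kappa})$ around $0$. Lagrange interpolation along lines through $0$ shows $\|\nabla^2F\|\leqslant(2d\kappa)^{O(d)}$ at all points of norm $O(d^2)$. Since $\nabla F(x^*)=0$, a bound of the same form holds for $\nabla F$. Hence there is $L=(2d\kappa)^{O(d)}$ that bounds $\|H\|$ and, on $\mathbb B$, the norms of $\nabla\psi$ and $\nabla\phi$. It suffices to find a point of $\mathbb B$ within distance $\zeta/L$ of $\bar w$.

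For $w\in\mathbb B$, let $S(w)$ be the projection of $w-\frac13H^{-1}\nabla\phi(w)$ onto $\mathbb B$ in the norm $\|\cdot\|_H$. By \eqref{eq:conditioned}, the Jacobian $I-\frac13H^{-1}\nabla^2\phi$ has operator norm at most $8/9$ with respect to $\|\cdot\|_H$. So $S$ is a contraction with factor $8/9$, and its fixed point is $\bar w$.

The Lagrange conditions give
\[
S(w)=v+(3H+\xi I)^{-1}r,\qquad r=3H(w-v)-\nabla\phi(w),
\]
where $\xi\geqslant0$ is the smallest value for which this point lies in $\mathbb B$. We have $\|r\|\leqslant4L$ and $\xi\leqslant4L/\rho$. The norm of $(3H+\xi I)^{-1}r$ is nonincreasing in $\xi$, and the derivative of this vector in $\xi$ has norm at most $\|r\|$. We bisect on $\xi$ and keep the upper endpoint. With $O(\log(L/(\rho\zeta)))$ linear systems, this gives a point of $\mathbb B$ within $\|\cdot\|_H$-distance $\zeta/(18L)$ of $S(w)$.

Iterate this approximate map, starting from $v$. After $i$ iterations the $\|\cdot\|_H$-distance to $\bar w$ is at most $(8/9)^i\sqrt L+\zeta/(2L)$. Since $H\succcurlyeq I$, it is enough to take $i=O(\log(L/\zeta))$.
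\end{proof}

\end{document}
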